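\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bn}{\mathbf n}
\newcommand{\Rind}{\mathcal R^\star_{\mathrm{ind}}}
\newcommand{\Rsh}{\mathcal R^\star_{\mathrm{sh}}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Sharp Asymptotics for the Gain in Linear Regions from Independent
Knots in Piecewise-Linear Kolmogorov--Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su and Liu~\cite{su} showed that the maximum number of linear regions of a
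continuous piecewise-linear (CPWL) Kolmogorov--Arnold network (KAN) with at most
$k$ segments per edge has the same order in $k$ whether each edge has its own
knots or all edges leaving a node share them. We ask how much independent knots
gain. For input dimension $d\geq2$ and a hidden layer of width $n\geq d$, their
two upper bounds suggest a factor $n^d$, while an analogy with rational functions
suggests the B\'ezout factor $d!$. Neither is correct. For $d=2$ we determine the
leading term for every width vector $(n_0,\ldots,n_T)$ with $n_T=1$. With
independent knots it is
$(5/2)^h\prod_{\ell=1}^{T-1}\binom{n_\ell}{\rho_\ell}\,k^{\rho_0+\cdots+\rho_{T-1}}$,
where $\rho_\ell=\min_{s\leq\ell}n_s$ and $h$ counts the hidden layers before the
first layer of width one. The gain over shared knots is exactly $5/2$ for each of
these layers, whatever its width. The proof rests on a piecewise-linear B\'ezout
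inequality, which also shows that the zero sets of two planar one-hidden-layer
ReLU networks with $p\geq q$ neurons cross at most $pq+q^2/4+O(p)$ times. This
bound is asymptotically attained. For $d\geq3$ we do not determine the gain per
layer, but we prove that it exceeds $d!$ and is at most $(d+1)^{d-1}$, and that it
is at least $(5/4)^{\lfloor d/2\rfloor}d!$ at width $d$.
\end{abstract}

\section{Introduction}

In a Kolmogorov--Arnold network (KAN), every edge carries a trainable function of
one variable and every node adds its incoming values~\cite{liu}. When the edge
functions are continuous piecewise-linear (CPWL), so is the network, and its
expressive capacity can be measured by its number of linear
regions~\cite{montufar,schoots}. The designer of such a network must decide
whether each edge places its own knots or all edges leaving a node use a common
knot set.

Consider a KAN with $T$ layers, widths $\bn=(n_0,\ldots,n_T)$, $n_0=d$, $n_T=1$,
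and at most $k$ affine segments per edge. Let $\Rind(\bn,k)$ and $\Rsh(\bn,k)$ be
its maximum region counts with edge-wise and with source-shared knots. Put
\[
 \rho_\ell:=\min_{0\leq s\leq\ell}n_s,\qquad
 E:=\sum_{\ell=0}^{T-1}\rho_\ell,\qquad
 B:=\prod_{\ell=1}^{T-1}\binom{n_\ell}{\rho_\ell}.
\]
The bounds of Su and Liu~\cite[Theorems 4.5 and 4.7]{su} give
\begin{equation}\label{eq:su}
 k^E\leq\Rsh\leq\bigl(B+O_{\bn}(1/k)\bigr)k^E,\qquad
 k^E\leq\Rind\leq
 \Bigl(B\prod_{\ell=1}^{T-1}n_\ell^{\rho_{\ell-1}}+O_{\bn}(1/k)\Bigr)k^E.
\end{equation}
The exponent therefore does not distinguish the two models. The whole benefit of
independent knots lies in the ratio $\Rind/\Rsh$. By \eqref{eq:su}, this ratio
could tend to one, or it could grow polynomially in every width and exponentially
in the depth.

The ratio is governed by the number of times that $d$ outputs of a layer can take
prescribed values simultaneously. Algebraic geometry offers a natural guess for
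this number. Suppose that the edge functions of a layer $\R^d\to\R^d$ were
rational of degree $k$, with poles in place of knots. The multihomogeneous
B\'ezout theorem~\cite{morgan} would then allow at most $d!\,k^d$ isolated
preimages of a point. We show that piecewise-linear layers exceed this number, and
in the plane we determine by exactly how much. The paper makes three
contributions.

\begin{itemize}
\item \textbf{A sharp piecewise-linear B\'ezout inequality.}
We bound the number of common zeros of two sums of ridge functions in the plane.
Up to boundary terms, a crossing between a knot line of the first function and one
of the second contributes $1$. A crossing between two knot lines of the second
contributes $1/2$, and one between two knot lines of the first contributes
nothing. A periodic system of tent functions attains the bound.

\item \textbf{The exact leading constant for every planar architecture.}
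For $d=2$, with $h$ hidden layers before the first layer of width one,
\[
 \Rind(\bn,k)=\Bigl((5/2)^hB+O_{\bn}(1/k)\Bigr)k^E,
 \qquad
 \lim_{k\to\infty}\frac{\Rind(\bn,k)}{\Rsh(\bn,k)}=(5/2)^h.
\]
We obtain the leading constant on two-dimensional slices in every input dimension
as well.

\item \textbf{Width-independent bounds in higher dimensions.}
For every $d\geq2$ and hidden widths at least $d$, the gain per hidden layer is
larger than $d!$ and at most $(d+1)^{d-1}$. At width $d$ it exceeds the B\'ezout
factor exponentially in $d$.
\end{itemize}

\section{Related Work}

Mont\'ufar et al.~\cite{montufar} constructed rectified linear unit (ReLU)
networks with many regions by letting each layer map many sets onto a common one.
Our lower bound follows this folding principle. Serra, Tjandraatmadja, and
Ramalingam~\cite{serra} refined the layerwise product bound and described the
effect of narrow layers. Hanin and Rolnick~\cite{hanin} studied the regions of
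typical networks, including those seen on lines and planes in the input space.
Mont\'ufar, Ren, and Zhang~\cite{mrz} obtained sharp counts for maxout networks,
and Goujon et al.~\cite{goujon} treated general CPWL activations. Concerning zero
sets, Zhang, Naitzat, and Lim~\cite{zhang} placed the decision boundary of a ReLU
network inside a tropical hypersurface, and Piwek et al.~\cite{piwek} counted the
pieces of a single decision boundary. Bihan~\cite{bihan} bounded the number of
nondegenerate solutions of a tropical system in terms of its monomials, whose
number can already be quadratic in the number of neurons in the plane. Counting
the zeros of one function through its extrema along the zero curve of another is
the Rolle method of Khovanskii~\cite{khovanskii}. We combine that method with a
second count along the knot lines. For KANs, Schoots et al.~\cite{schoots} proved
the bound $k^{\sum_\ell n_{\ell-1}n_\ell}$. The closest work is that of Su and
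Liu~\cite{su}, from whom we take the two knot models, the recursive subdivision
into cells, and the parameter count for edge-wise knots. Their upper bound lets
every cut of a layer act on every cell of the preceding layers. This is too
generous for edge-wise knots, because a knot creates new cells but bends only one
output of its layer. Their lower bound uses shared knots only. As a result, their
bounds do not decide whether the two models have different leading terms.

\section{Preliminaries}

This section fixes the counting tools and recalls the two KAN models. All proofs
appear in Appendix~\ref{app}.

\subsection{Mathematical Tools}

We write $[m]=\{1,\ldots,m\}$, and $y_I$ for the coordinates of a vector or map
$y$ that are indexed by $I$. A map is CPWL if it is continuous and affine on each
cell of a finite polyhedral partition. A \emph{linear region} of a CPWL map $f$ is
a maximal connected open set on which $f$ is affine, and $\mathcal R(f)$ is their
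number. A \emph{knot} of a univariate CPWL function is a point where its slope
changes.

\begin{definition}[Regular solution]
Let $F:\R^d\to\R^d$ be CPWL. A point $x$ is a regular solution of $F=y$ if
$F(x)=y$ and $F$ agrees with an invertible affine map near $x$. For $y=0$ it is
called a regular zero.
\end{definition}

Each affine formula of $F$ contributes at most one regular solution. When $y$ is
changed slightly, each regular solution persists and moves by an invertible affine
rule. In particular, a small change of $y$ moves all of them off any given finite
union of hyperplanes.

\begin{definition}[Ridge sum]
A ridge sum with finite label set $\mathcal A$ is a function
$g=g_0+\sum_{a\in\mathcal A}w_a|\lambda_a|$, where $g_0$ is affine, each
$\lambda_a$ is affine and nonconstant, and $w_a\neq0$. The hyperplane of the label
$a$ is $H_a=\{\lambda_a=0\}$. Different labels may have the same hyperplane, and
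different ridge sums are given disjoint label sets.
\end{definition}

\begin{definition}[Independent set]
Let $P$ be a nonempty open convex set. A set $S$ of labels is $P$-independent if
its hyperplanes have linearly independent normals and
$H_S:=\bigcap_{a\in S}H_a$ meets $P$. The empty set is $P$-independent.
\end{definition}

The next lemma is a standard consequence of deletion and
restriction~\cite{zaslavsky}.

\begin{lemma}[Cells in a convex set]\label{lem:cells}
The hyperplanes $(H_a)_{a\in\mathcal A}$ cut $P$ into at most as many open cells
as there are $P$-independent subsets of $\mathcal A$.
\end{lemma}

\subsection{Piecewise-Linear KANs}

\begin{definition}[The two knot models~\cite{su}]
A CPWL KAN with architecture $\bn$ is a map $f=\Phi_T\circ\cdots\circ\Phi_1$ with
\[
 [\Phi_\ell(z)]_j=\sum_{i=1}^{n_{\ell-1}}\phi_{\ell,j,i}(z_i),\qquad j\in[n_\ell],
\]
where each $\phi_{\ell,j,i}:\R\to\R$ is CPWL. In the \emph{edge-wise-knot} model,
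each $\phi_{\ell,j,i}$ has at most $k-1$ knots. In the \emph{source-shared-knot}
model, for each $(\ell,i)$ the knots of all $\phi_{\ell,j,i}$ lie in one set of at
most $k-1$ points. The maxima of $\mathcal R(f)$ over these classes are
$\Rind(\bn,k)$ and $\Rsh(\bn,k)$.
\end{definition}

We write $F_\ell=\Phi_\ell\circ\cdots\circ\Phi_1$, with $F_0$ the identity.

\begin{definition}[Simple architecture]
An architecture with $d\geq2$ and $n_T=1$ is simple if its first layer of width
less than $d$ has width one. We denote by $h$ the number of hidden layers before
that layer, so that $n_1,\ldots,n_h\geq d$ and $n_{h+1}=1$.
\end{definition}

\begin{example}
Every architecture with $d=2$ is simple. So is every architecture with $d\geq2$
whose hidden widths are at least $d$, and then $h=T-1$.
\end{example}

\section{The Gain from Independent Knots}

In this section we first count the common zeros of the outputs of one layer. We
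then turn these counts into upper and lower bounds for deep networks, which agree
when $d=2$.

\subsection{Common Zeros Created by One KAN Layer}

On a cell where the preceding layers are affine, each output of a KAN layer is a
ridge sum.

\begin{theorem}[Piecewise-linear B\'ezout inequalities]\label{thm:bezout}
Let $g_1,\ldots,g_d$ be ridge sums on $\R^d$ with label sets
$\mathcal A_1,\ldots,\mathcal A_d$. Let $N$ be the number of regular zeros of
$(g_1,\ldots,g_d)$ in a nonempty open convex set $P$.
\begin{enumerate}
\item[(a)] $N$ is at most the number of $P$-independent sets $S$ of labels with
$|S\cap(\mathcal A_1\cup\cdots\cup\mathcal A_j)|\leq j$ for every $j\in[d]$.
\item[(b)] Let $d=2$, $p=|\mathcal A_1|$ and $q=|\mathcal A_2|$, and let $P$ be an
intersection of $r\geq0$ open half-planes. Let $X_{12}$ count the $P$-independent
pairs with one label in each set, and let $X_{22}$ count the unordered
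$P$-independent pairs within $\mathcal A_2$. Then
\[
 N\leq X_{12}+\tfrac12X_{22}+p+\tfrac52q+\tfrac12(r+5).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For a layer $\R^2\to\R^2$ we have $X_{12}\leq2k^2$ and $X_{22}\leq k^2$. Up to
$O(k)$, counting all cells gives $4k^2$ zeros, part~(a) gives $3k^2$, and part~(b)
gives $\frac52k^2$. The term $X_{12}$ corresponds to the algebraic B\'ezout number
$2k^2$.
\end{remark}

The additional term $\frac12X_{22}$ is really needed. For $0<c<1$, let $\theta_c$
be the odd function of period $2$ with
\[
 \theta_c(t)=\min\Bigl\{\frac tc,\frac{1-t}{1-c}\Bigr\},\qquad 0\leq t\leq1.
\]
Its knots are the points of $\pm c+2\Z$. At each integer it vanishes and is
locally affine with nonzero slope.

\begin{proposition}[Ten zeros per period]\label{prop:ten}
Let $c\neq c'$ and $\delta\neq0$, with $c,c',c+\delta,c'+\delta\in(0,1)$. For
every positive integer $L$, the map
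\[
 (s,t)\longmapsto
 \bigl(\theta_c(s)+\theta_{c+\delta}(t),\
       \theta_{c'}(s)+\theta_{c'+\delta}(t)\bigr)
\]
has at least $10L^2-4L+1$ regular zeros in $(-L,L)^2$.
\end{proposition}

\begin{example}
Take $c=\delta=\frac15$ and $c'=\frac35$. Modulo $2\Z^2$, ten regular zeros are
given by the four integer points together with
\[
 \pm\bigl(\tfrac3{11},-\tfrac4{11}\bigr),\qquad
 \pm\bigl(\tfrac37,-\tfrac47\bigr),\qquad
 \pm\bigl(\tfrac7{11},-\tfrac8{11}\bigr).
\]
Each edge has two knots per period, so the algebraic count would be eight.
\end{example}

These two results also settle the corresponding question for shallow ReLU
networks.

\begin{corollary}[Crossings of two decision boundaries]\label{cor:relu}
For $p\geq q\geq1$, let $Z(p,q)$ be the maximum number of regular zeros of
$(g_1,g_2)$, where $g_1,g_2:\R^2\to\R$ are one-hidden-layer ReLU networks with $p$
and $q$ neurons. Then, with absolute implied constants,
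\[
 pq+\tfrac14q^2-O(p\sqrt q)\leq Z(p,q)\leq pq+\tfrac14q^2+O(p).
\]
\end{corollary}

\subsection{Upper Bounds on the Leading Constant}

Set $\beta_2:=5/2$, and $\beta_d:=(d+1)^{d-1}$ for $d\neq2$.

\begin{theorem}[Upper bound for edge-wise knots]\label{thm:upper}
For every simple architecture,
\[
 \Rind(\bn,k)\leq\bigl(\beta_d^{\,h}B+O_{\bn}(1/k)\bigr)k^E.
\]
\end{theorem}

\begin{remark}
The proof carries through the layers the largest number of regular solutions of
$F_{\ell,I}=y$ for each set $I$ of $d$ nodes, in place of the number of cells.
Knots on edges that enter the other nodes of the layer do not affect this number.
This is why $\beta_d$ is independent of the width.
\end{remark}

\subsection{Matching Lower Bounds on the Leading Constant}

For $m\geq d$, set $\alpha_2(m):=5/2$ and
\[
 \alpha_d(m):=d!\,\binom md^{-1}\sum_{J\subseteq[m],\,|J|=d}(5/4)^{\nu(J)}
 \qquad(d\neq2),
\]
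where $\nu(J)$ is the number of pairs $\{2u-1,2u\}$ contained in $J$. For
$d\geq2$ we have $\alpha_d(m)>d!$ and
$\alpha_d(d)=(5/4)^{\lfloor d/2\rfloor}d!$.

\begin{theorem}[Lower bound for edge-wise knots]\label{thm:lower}
For every simple architecture,
\[
 \Rind(\bn,k)\geq
 \Bigl(B\prod_{\ell=1}^{h}\alpha_d(n_\ell)-O_{\bn}(1/k)\Bigr)k^E.
\]
With shared knots, the same construction gives
$\Rsh(\bn,k)\geq(B-O_{\bn}(1/k))k^E$.
\end{theorem}

\begin{remark}
Each edge function is supported on a very short interval. At any input, at most
$d$ sources of a layer therefore contribute. Proposition~\ref{prop:ten} can then
be applied to all pairs of sources at once. The shared-knot bound is the easy case
of this construction and serves only as the baseline for the ratio.
\end{remark}

Since $\alpha_2=\beta_2$, the two theorems meet in the plane.

\begin{corollary}[The gain from independent knots]\label{cor:main}
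Fix an architecture with $n_T=1$, and let $k\to\infty$.
\begin{enumerate}
\item[(a)] If $d=2$, then
\[
 \Rind(\bn,k)=\bigl((5/2)^hB+O_{\bn}(1/k)\bigr)k^E,\qquad
 \frac{\Rind(\bn,k)}{\Rsh(\bn,k)}\longrightarrow(5/2)^h.
\]
\item[(b)] If $d\geq3$ and $\bn$ is simple, then every limit point of
$\Rind/\Rsh$ lies between $\prod_{\ell=1}^h\alpha_d(n_\ell)$ and
$(d+1)^{(d-1)h}$.
\item[(c)] For any $d\geq2$ and any widths, the maximum of
$\mathcal R(f\circ\iota)$ over edge-wise-knot networks $f$ and affine embeddings
$\iota:\R^2\to\R^d$ is
\[
 \Bigl(\tbinom d2+O_{\bn}(1/k)\Bigr)\,\Rind\bigl((2,n_1,\ldots,n_T),k\bigr).
\]
\end{enumerate}
\end{corollary}

\section{Comparison with Existing KAN Bounds and Shared Knots}

In this section we compare Corollary~\ref{cor:main} with \eqref{eq:su}, and then
compare the two knot models at equal numbers of parameters.

Suppose that all hidden widths equal $n\geq d\geq2$. The edge-wise bounds in
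\eqref{eq:su} differ by a factor $n^d\binom nd$ per hidden layer. Our bounds
coincide to leading order for $d=2$. For larger $d$ they differ by less than
$(d+1)^{d-1}/d!\leq\mathrm e^d$ per hidden layer, for every $n$.

\begin{example}
For $\bn=(2,2,1)$, Su and Liu~\cite[Example 5.3]{su} obtain $\Rsh=k^4$ and
$k^4\leq\Rind\leq k^2(2k-1)^2$. The true value is $\Rind=\frac52k^4+O(k^3)$. For
$\bn=(2,5,5,1)$, their bounds place the coefficient of $k^6$ between $1$ and
$62\,500$. It equals $625$.
\end{example}

Independent knots also cost parameters. Let
$N_{\mathrm e}=\sum_{\ell=1}^Tn_{\ell-1}n_\ell$ and
$N_{\mathrm s}=\sum_{\ell=1}^Tn_{\ell-1}$ be the numbers of edges and source
nodes. An edge has $k+1$ coefficients, and a knot set has $k-1$ locations. The
edge-wise model thus has $2kN_{\mathrm e}$ parameters, as in~\cite{su}, and the
shared model has $(k+1)N_{\mathrm e}+(k-1)N_{\mathrm s}$.

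\begin{corollary}[Comparison at equal parameter counts]\label{cor:budget}
Fix an architecture with $d=2$. Let $k_{\mathrm{ind}}$ and $k_{\mathrm{sh}}$ be
the largest values of $k$ for which the two models have at most $\Lambda$
parameters. Then
\[
 \lim_{\Lambda\to\infty}
 \frac{\Rind(\bn,k_{\mathrm{ind}})}{\Rsh(\bn,k_{\mathrm{sh}})}
 =\Bigl(\frac52\Bigr)^h
  \Bigl(\frac{N_{\mathrm e}+N_{\mathrm s}}{2N_{\mathrm e}}\Bigr)^E.
\]
\end{corollary}

\begin{remark}
The limit is about $1.21$ for $(2,2,1)$ and $0.91$ for $(2,3,1)$. For a common
hidden width $n\geq2$, its $T$th root tends to $\frac58(1+1/n)^2$ as
$T\to\infty$. In sufficiently deep planar networks, independent knots therefore
repay their cost at widths $2$ and $3$, and shared knots are better at each larger
width. The B\'ezout factor $2$ would predict the wrong winner both for $(2,2,1)$
and for deep networks of width $3$.
\end{remark}

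\section{Conclusion}

We have determined the leading term of the maximum region count of every planar
CPWL KAN with edge-wise knots. Each hidden layer before the first layer of width
one multiplies the count by $5/2$ relative to shared knots. Of this factor, $2$ is
predicted by B\'ezout's theorem, and the remaining $1/2$ is a piecewise-linear
effect. For $d\geq3$ the gain is bounded independently of the width and still
exceeds $d!$, but its exact value remains open. The first open case is
$\bn=(3,3,1)$, where our bounds on the coefficient of $k^6$ are $15/2$ and $16$.

\appendix
\section{Proofs}\label{app}

In the proofs about KANs, implied constants depend only on the architecture. The
following notation is used in more than one proof.

\begin{center}
\begin{tabular}{@{}lp{0.72\textwidth}@{}}
\toprule
Symbol & Meaning\\
\midrule
$I$, $J$ & Sets of $d$ source nodes and of $d$ destination nodes of a layer.\\
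$F_{\ell,i}$, $F_{\ell,I}$ & Coordinates of the partial network $F_\ell$.\\
$\theta_c^L$ & The function equal to $\theta_c$ on $[-L,L]$ and to zero elsewhere,
for an integer $L\geq0$. It is CPWL with at most $2L+2$ knots.\\
$c_{ij}$ & The number $(i+j)/(n+m+1)$, for $i\in[n]$ and $j\in[m]$.\\
\bottomrule
\end{tabular}
\end{center}

For $i\neq i'$ and $j\neq j'$, the numbers $c_{ij},c_{ij'},c_{i'j},c_{i'j'}$ have
the form $c,c',c+\delta,c'+\delta$ required in Proposition~\ref{prop:ten}.

\subsection{Proof of Lemma~\ref{lem:cells}}

\begin{proof}
We use induction on $|\mathcal A|$, in all dimensions at once. With no labels
there is one cell and one independent set. Adding a label $a$ creates no cell if
$H_a$ misses $P$ or is already present. Otherwise it creates one new cell for each
cell that the earlier hyperplanes cut in $P\cap H_a$. By induction, their number
is at most the number of sets $S$ of earlier labels for which $S\cup\{a\}$ is
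$P$-independent.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bezout}}

\begin{proof}[Proof of part (a)]
We use induction on $d$. For $d=0$, both numbers equal one. Let $d\geq1$. After
adding small constants to the $g_j$, we may assume that the $N$ zeros avoid the
hyperplanes of $\mathcal A_d$.

Let $Q$ be a cell cut by $\mathcal A_d$ in $P$ that contains one of these zeros.
Then $g_d$ is affine and nonconstant on $Q$, so $Q'=Q\cap\{g_d=0\}$ is an open
convex subset of a hyperplane. On this hyperplane $g_1,\ldots,g_{d-1}$ are ridge
sums, once the terms that have become constant are absorbed into their affine
parts. Our zeros in $Q$ are regular zeros of these restrictions. By induction,
their number is at most the number of $P$-independent sets
$S\subseteq\mathcal A_1\cup\cdots\cup\mathcal A_{d-1}$ that satisfy the stated
inequalities for $j<d$ and for which $H_S$ meets $Q$.

Fix such a set $S$. If $H_S$ lies in a hyperplane of $\mathcal A_d$, it meets no
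cell $Q$. Otherwise apply Lemma~\ref{lem:cells} inside $P\cap H_S$. The number of
cells $Q$ met by $H_S$ is at most the number of $S'\subseteq\mathcal A_d$ for
which $S\cup S'$ is $P$-independent. Each such union has at most $d$ elements, so
it also satisfies the inequality for $j=d$. Summing over $S$ gives the bound.
\end{proof}

\begin{proof}[Proof of part (b)]
Write $f=g_1$, $g=g_2$, $\mathcal A=\mathcal A_1$ and $\mathcal B=\mathcal A_2$.

\emph{Step 1: general position.}
Add small constants to $f$ and $g$ so that the $N$ zeros lie on none of the lines.
They then survive every sufficiently small change of the coefficients. Move the
$r$ half-planes slightly inward and intersect them with a large square. This gives
a compact convex polygon $D\subset P$, with at most $r+4$ sides, that contains the
zeros in its interior.

Next add small generic constants to all $\lambda_a$ and $\lambda_b$, then small
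generic linear functions to $g$ and $f$, and finally a small generic constant to
$g$. Each of the following conditions excludes only finitely many proper affine
subspaces at the corresponding step, so we may assume all three.
\begin{enumerate}
\item[(G1)] The lines of $\mathcal A\cup\mathcal B$ and the lines spanned by the
sides of $D$ are pairwise distinct.
\item[(G2)] Every affine piece of $g$ is nonconstant along each of these lines,
and its gradient is linearly independent of that of every affine piece of $f$.
\item[(G3)] The function $g$ is nonzero wherever two of these lines meet.
\end{enumerate}
The lines have kept their directions, and $D$ is a compact subset of $P$. Hence
any two labels whose lines now cross in $D$ were $P$-independent before the
perturbation. Let $X^+$ and $X^-$ count the pairs
$(a,b)\in\mathcal A\times\mathcal B$ whose lines cross at a point $x\in D$ with
$w_bg(x)>0$ and with $w_bg(x)<0$, respectively. Then $X^++X^-\leq X_{12}$.

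\emph{Step 2: zeros are separated by peaks.}
By (G2) and (G3), the set $Y=\{g=0\}\cap D$ is a disjoint union of closed polygons
in the interior of $D$ and polygonal arcs that meet $\partial D$ exactly in their
two endpoints. The vertices of $D$ and the lines of $\mathcal B$ divide
$\partial D$ into at most $r+4+2q$ segments, each containing at most one zero of
$g$. So there are at most $q+(r+4)/2$ arcs.

Call a point of $Y\setminus\partial D$ a \emph{peak} if the restriction of $|f|$
to $Y$ has a positive local maximum there. A peak lies between any two consecutive
zeros of $f$ on a component of $Y$. A closed component thus has at least as many
peaks as zeros, and an arc has at most one fewer. Therefore
\begin{equation}\label{eq:rolle}
 N\leq\#\{\text{peaks}\}+q+\tfrac12(r+4).
\end{equation}
By (G2), $f$ is strictly monotone along $Y$ away from the lines. By (G3), every
peak then lies on exactly one line of $\mathcal A\cup\mathcal B$.

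\emph{Step 3: peaks on the lines of $f$.}
A peak on $H_a$, $a\in\mathcal A$, is a zero of $g$ on the chord $H_a\cap D$.
Consider the open interval between two consecutive zeros of $g$ on this chord. If
$g>0$ there, then $g$ is not convex on the interval, so a line $H_b$ with $w_b<0$
crosses it. If $g<0$ there, a line with $w_b>0$ crosses it for the same reason. In
both cases $(a,b)$ is counted by $X^-$, and different intervals give different
pairs. Hence
\begin{equation}\label{eq:A}
 \#\{\text{peaks on lines of }\mathcal A\}\leq p+X^-.
\end{equation}

\emph{Step 4: peaks on the lines of $g$.}
Fix $b\in\mathcal B$, and let $z_b$ be the number of zeros of $g$ on
$H_b\cap D$. Call the components of $\{x\in H_b\cap D:w_bg(x)>0\}$ the
\emph{outer intervals} of $b$. By (G2) and (G3), $g$ changes sign at each of its
zeros on the chord. So each zero is an endpoint of exactly one outer interval, and
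there are at most $z_b/2+1$ outer intervals.

We claim that at a peak $x\in H_b$, the function $|f|$ strictly increases along
$H_b$ into the adjacent outer interval. Near $x$ we have $g=u+w_b|t|$, where
$t=\lambda_b$ and $u$ is affine. By (G2), $(u,t)$ is an affine coordinate system,
with origin $x$. The two edges of $Y$ leave $x$ in the directions $(-w_b,1)$ and
$(-w_b,-1)$. The function $|f|$ is affine near $x$, and it strictly decreases in
both of these directions. It therefore strictly increases in the direction
$(w_b,0)$, which is minus their average. This direction runs along $H_b$ into the
set $\{w_bg>0\}$, as claimed.

Suppose that both endpoints of an outer interval are peaks. By the claim, $|f|$ is
not convex on the interval. Then $f$ is not affine there, so some line $H_a$
crosses the interval, and $(a,b)$ is counted by $X^+$. Different intervals again
give different pairs. Hence
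\begin{equation}\label{eq:B}
 \#\{\text{peaks on lines of }\mathcal B\}
 \leq\tfrac12\sum_{b\in\mathcal B}z_b+q+X^+.
\end{equation}

\emph{Step 5: the corners of $Y$.}
Each cell cut by $\mathcal B$ in the interior of $D$ contains at most one segment
of $Y$, and this segment has two endpoints. Each zero counted by $\sum_bz_b$ is an
endpoint of two such segments. So $\sum_bz_b$ is at most the number of cells, and
Lemma~\ref{lem:cells} gives $\sum_bz_b\leq1+q+X_{22}$. Together with
\eqref{eq:rolle}--\eqref{eq:B}, this yields
\[
 N\leq(p+X^-)+\bigl(\tfrac12(1+q+X_{22})+q+X^+\bigr)+q+\tfrac12(r+4),
\]
which is at most the stated bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ten}}

\begin{proof}
We may assume $c<c'$. After replacing $t$ by $-t$, the two components are
\[
 g_1=\theta_c(s)-\theta_{c+\delta}(t),\qquad
 g_2=\theta_{c'}(s)-\theta_{c'+\delta}(t).
\]
Put $U=(c,c+\delta)$ and $V=(c',c'+\delta)$. The axis-parallel lines through $U$
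divide $[0,1]^2$ into four rectangles, and on each of them $g_1$ is affine with
nonzero gradient. It vanishes at $U$ and at the corners of the square, hence on
the four segments from $U$ to these corners. It is locally affine at every point
of these segments except $U$. This includes the corners, because integers are not
knots. The same holds for $g_2$ and $V$. Thus any point other than $U$ and $V$ at
which a segment from $U$ meets a nonparallel segment from $V$ is a regular zero.

The line $UV$ is $t=s+\delta$ with $0<|\delta|<1$, so it contains no corner. All
four corners are therefore regular zeros.

Let $O=(0,0)$ and $O'=(1,1)$, and let $W$ be the corner separated from $U$ and $V$
by the line $OO'$. The quadrilateral $OUVO'$ is a convex trapezoid, so its
diagonals $VO$ and $UO'$ cross. The segments $UW$ and $VW$ leave the trapezoid
through the relative interior of its side $OO'$. Inside the trapezoid, the
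diagonal $VO$ separates $U$ from that side, and the diagonal $UO'$ separates $V$
from it. Hence $UW$ crosses $VO$, and $VW$ crosses $UO'$. These three crossings
are transversal and lie in the interior of the trapezoid. They are distinct,
because different segments from $U$ meet only at $U$, and likewise for $V$.

The set of regular zeros is invariant under translation by $2\Z^2$ and under
$(s,t)\mapsto(-s,-t)$. It therefore contains $\Z^2$, as well as three points in
each open unit square whose lower left corner has integer coordinates of equal
parity. In $(-L,L)^2$ this gives $(2L-1)^2+3\cdot2L^2=10L^2-4L+1$ points.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:relu}}

\begin{proof}
Since $\max\{0,t\}=(t+|t|)/2$, the networks are ridge sums with at most $p$ and
$q$ labels. The upper bound is Theorem~\ref{thm:bezout}(b) with $P=\R^2$,
$X_{12}\leq pq$ and $X_{22}\leq q^2/2$.

For the lower bound we may assume that $q$ is large. Put $m=2$,
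$n=\lfloor\sqrt q\rfloor$, $L=\lfloor q/(2n)\rfloor-2$ and
$L'=\lfloor(p-q)/(2n)\rfloor$. Choose affine functions
$\lambda_1,\ldots,\lambda_n$ whose zero lines are in general position. Multiply
them by a constant so large that no point lies in three of the strips
$\{|\lambda_i|\leq L+2L'\}$. Define
\[
 g_1=\sum_{i=1}^n\Bigl(\theta^L_{c_{i1}}(\lambda_i)
       +\theta^{L'}_{1/2}(\lambda_i-L-L')\Bigr),\qquad
 g_2=\sum_{i=1}^n\theta^L_{c_{i2}}(\lambda_i).
\]
A compactly supported univariate CPWL function needs one ReLU neuron per knot. So
$g_1$ uses at most $n(2L+2L'+4)\leq p$ neurons, and $g_2$ uses at most
$n(2L+2)\leq q$.

On the intersection of two strips, use $(\lambda_i,\lambda_{i'})$ as coordinates.
All other summands vanish there. Proposition~\ref{prop:ten} gives $10L^2-4L+1$
regular zeros in $(-L,L)^2$. Each integer point with one coordinate in $(-L,L)$
and the other in $(L,L+2L')$ is also a regular zero. Indeed, near such a point
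$g_2$ depends only on the former coordinate, with nonzero slope, while $g_1$ has
nonzero slope in the latter. Hence
\[
 Z(p,q)\geq\binom n2\bigl(10L^2+8LL'-O(L+L')\bigr)
 \geq\tfrac54q^2+q(p-q)-O(pq/n+pn),
\]
and the last error term is $O(p\sqrt q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
In Steps 1--3, let $d\geq1$ and let all hidden widths be at least $d$.

\emph{Step 1: cells.}
As in~\cite{su}, define families $\mathscr P_\ell$ of open convex cells on which
$F_\ell$ is affine, starting from $\mathscr P_0=\{\R^d\}$. On
$P\in\mathscr P_\ell$, the output $F_{\ell+1,j}$ agrees with a ridge sum. Its
labels are the triples $(j,i,\tau)$ for which $F_{\ell,i}$ is nonconstant on $P$
and $\tau$ is a knot of $\phi_{\ell+1,j,i}$. The hyperplane of such a label is
given on $P$ by $F_{\ell,i}=\tau$. Cutting every $P$ by all of these hyperplanes
gives $\mathscr P_{\ell+1}$.

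There are $O(k)$ labels, so $|\mathscr P_\ell|=O(k^{d\ell})$ by
Lemma~\ref{lem:cells}. A child cell is cut from its parent by at most two
inequalities per source node. Every cell is therefore an intersection of $O(1)$
open half-spaces. The cells of $\mathscr P_\ell$ cover $\R^d$ up to finitely many
hyperplanes. Every linear region of $f$ thus meets a cell of $\mathscr P_T$, and
contains it by maximality. Distinct linear regions are disjoint, so
$\mathcal R(f)\leq|\mathscr P_T|$.

\emph{Step 2: independent sets.}
For a $d$-set $I\subseteq[n_\ell]$, let $\mu_\ell(I)$ be the maximum over $y$ of
the number of regular solutions of $F_{\ell,I}=y$. Put
$M_\ell=\sum_I\mu_\ell(I)$, so that $M_0=1$.

Consider the pairs $(P,S)$ in which $P\in\mathscr P_\ell$ and $S$ is a
$P$-independent set of labels. There are $O(k^{d\ell+d-1})$ pairs with $|S|<d$.
Labels with the same source have parallel hyperplanes. A set with $|S|=d$
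therefore has the form
\[
 S=\{(\pi(i),i,\tau_i):i\in I\},\qquad |I|=d,\quad\pi:I\to[n_{\ell+1}].
\]
Given $I$ and $\pi$, there are at most $k^d$ choices of the knots $\tau_i$. Each
cell $P$ for which the resulting set is $P$-independent contains a regular
solution of $F_{\ell,I}=(\tau_i)_{i\in I}$. Hence
\begin{equation}\label{eq:pairs}
 \#\{\text{pairs }(P,S)\text{ with given }I\text{ and }\pi\}\leq k^d\mu_\ell(I).
\end{equation}

\emph{Step 3: recursion.}
Let $\ell\leq T-2$. Fix a $d$-set $J\subseteq[n_{\ell+1}]$, identify it with
$[d]$, and choose $y$ attaining $\mu_{\ell+1}(J)$. After a small change of $y$,
these regular solutions lie in cells of $\mathscr P_\ell$. Apply
Theorem~\ref{thm:bezout} to $(F_{\ell+1,j}-y_j)_{j\in J}$ on each cell, and sum
using \eqref{eq:pairs}.

In part~(a), the maps $\pi:I\to[d]$ that occur satisfy $|\pi^{-1}([j])|\leq j$ for
all $j$. Equivalently, $d+1-\pi$ is a parking function, and there are
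$(d+1)^{d-1}$ of these~\cite{konheim}. For $d=2$ we use part~(b). The two
bijections $I\to J$ then have weight $1$ and one constant map has weight $1/2$,
for a total of $5/2$. The remaining terms of part~(b) are $O(k)$ per cell. In both
cases
\[
 \mu_{\ell+1}(J)\leq\beta_d\,k^dM_\ell+O(k^{d\ell+d-1}).
\]
Summing over $J$ and using induction on $\ell$, we obtain
\[
 M_{T-1}\leq\Bigl(\beta_d^{\,T-1}\prod_{\ell=1}^{T-1}\binom{n_\ell}d+O(1/k)\Bigr)
 k^{d(T-1)}.
\]
In the last layer there is only one map $\pi$ for each $I$, because $n_T=1$.
Lemma~\ref{lem:cells} and \eqref{eq:pairs} give
\begin{equation}\label{eq:cells}
 |\mathscr P_T|\leq k^dM_{T-1}+O(k^{dT-1})
 \leq\Bigl(\beta_d^{\,T-1}\prod_{\ell=1}^{T-1}\binom{n_\ell}d+O(1/k)\Bigr)k^{dT}.
\end{equation}
This is the theorem when $h=T-1$.

\emph{Step 4: a hidden layer of width one.}
If $h<T-1$, write $f=G\circ F_{h+1}$, where $G$ is a KAN with widths
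$(1,n_{h+2},\ldots,n_T)$. The knots of $G$ cut each cell of $\mathscr P_{h+1}$
into at most $\mathcal R(G)$ convex pieces on which $f$ is affine. So
$\mathcal R(f)\leq|\mathscr P_{h+1}|\,\mathcal R(G)$. Apply \eqref{eq:cells} to
$F_{h+1}$, and to $G$ with input dimension one and $\beta_1=1$. The product is the
stated bound, since
\begin{equation}\label{eq:BE}
 B=\prod_{\ell=1}^h\binom{n_\ell}d\prod_{\ell=h+2}^{T-1}n_\ell,\qquad
 E=d(h+1)+(T-h-1).
\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We may assume that $k$ is large. Put $L=\lfloor(k-3)/2\rfloor$, so that
$\theta_c^L$ has at most $k-1$ knots. In Steps 1--4, let $d\geq1$ and let all
hidden widths be at least $d$.

\emph{Step 1: a template for one layer.}
Let $n,m\geq d$. Divide $[m]$ into blocks by giving $j$ the block number
$\omega(j)=1$ if $d=2$, and $\omega(j)=\lceil j/2\rceil$ otherwise. For $i\in[n]$,
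$j\in[m]$ and $d$-sets $I\subseteq[n]$, $J\subseteq[m]$, define
\[
 \gamma_{j,i}(t)=\theta^L_{c_{ij}}\bigl(t-3L\,\omega(j)\bigr),\qquad
 \Gamma_{I,J}(t_I)=\Bigl(\sum_{i\in I}\gamma_{j,i}(t_i)\Bigr)_{j\in J}.
\]
The functions of block $u$ vanish outside the window $(3Lu-L,3Lu+L)$, and these
windows are disjoint.

The set $J$ meets each block in at most two elements. Let $\nu$ be the number of
blocks that it meets in exactly two. Assign the variables $t_i$, $i\in I$, to
windows so that each block receives as many variables as it has elements of $J$.
There are $d!/2^\nu$ such assignments. On the corresponding product of windows,
the system $\Gamma_{I,J}=0$ splits into $\nu$ systems in two variables and
$d-2\nu$ equations in one variable. Each of the former has at least $10L^2-4L+1$
regular zeros by Proposition~\ref{prop:ten}, and each of the latter has $2L-1$.
For every $I$, the map $\Gamma_{I,J}$ therefore has at least
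\[
 N(J):=\frac{d!}{2^\nu}(10L^2-4L+1)^\nu(2L-1)^{d-2\nu}
 =d!\,(5/4)^\nu k^d+O(k^{d-1})
\]
regular zeros. Here $\nu=1$ if $d=2$, and $\nu=\nu(J)$ otherwise. Hence
\begin{equation}\label{eq:template}
 \sum_JN(J)=\alpha_d(m)\binom md k^d+O(k^{d-1}).
\end{equation}
Finally, rescale the variable $t$ so that the closures of all windows lie in
$(-1,1)$.

\emph{Step 2: sheets.}
Say that a CPWL map $F:\R^d\to\R^n$ has \emph{multiplicity at least $M$} if, for
some $y\in\R^n$, there are $M$ pairs $(I,x)$ in which $x$ is a regular solution of
$F_I=y_I$. For a set $I'$ of $d+1$ coordinates, the image $F_{I'}(\R^d)$ has
measure zero in $\R^{d+1}$. After a small change of $y$, we may therefore assume
that $F_i(x)\neq y_i$ for each of the $M$ pairs and each $i\notin I$. In
particular, the $M$ points $x$ are distinct.

Put $t=(F-y)/\varepsilon$. For small $\varepsilon>0$, these points have pairwise
disjoint open neighborhoods, called \emph{sheets}, with two properties. On the
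sheet of $(I,x)$, the map $t_I$ is an affine bijection onto $(-1,1)^I$. Moreover,
$|t_i|>1$ on this sheet for every $i\notin I$.

\emph{Step 3: hidden layers.}
The identity $F_0$ has multiplicity one. Suppose that $F_\ell$ has multiplicity at
least $M$, where $\ell\leq T-2$. Take $y$, $\varepsilon$ and the sheets from
Step~2, and the template with $n=n_\ell$ and $m=n_{\ell+1}$. Set
\[
 \phi_{\ell+1,j,i}(z)=\gamma_{j,i}\bigl((z-y_i)/\varepsilon\bigr).
\]
On the sheet of $(I,x)$, the sources outside $I$ contribute zero. Thus
$F_{\ell+1,J}=\Gamma_{I,J}\circ t_I$ there, for every $J$. Taking the target value
zero, we see that $F_{\ell+1}$ has multiplicity at least $M\sum_JN(J)$.

\emph{Step 4: the output layer.}
Apply Step~2 to $F_{T-1}$, and set
$\phi_{T,1,i}(z)=\theta^L_{1/2}\bigl(2L(z-y_i)/\varepsilon\bigr)$. On the sheet of
$(I,x)$ we then have $f=\sum_{i\in I}\theta^L_{1/2}(2Lt_i)$. Each summand has
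$2L-1$ intervals between consecutive knots that it maps affinely onto $(-1,1)$.
Their products give $(2L-1)^d$ open convex sets $Q$ whose closures lie in the
sheet. Each of them has the following property.
\begin{quote}
($*$) The function $f$ is affine on $Q$, $f(Q)=(-d,d)$, and $f$ is not locally
affine at any point of $\partial Q$.
\end{quote}
The last assertion holds because at a boundary point one of the summands has a
knot. A strictly larger connected open set would meet $\partial Q$, so each $Q$ is
a linear region. By \eqref{eq:template}, the number of these regions is at least
\[
 \Bigl(\prod_{\ell=1}^{T-1}\alpha_d(n_\ell)\binom{n_\ell}d-O(1/k)\Bigr)k^{dT}.
\]
This is the first assertion of the theorem when $h=T-1$.

\emph{Step 5: a hidden layer of width one.}
If $h<T-1$, use Steps 1--4 to construct a network $F$ with widths
$(d,n_1,\ldots,n_h,1)$ and a network $G$ with widths $(1,n_{h+2},\ldots,n_T)$. The
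counted regions of $G$ are bounded intervals on which it has nonzero slope.
Rescale the input of $G$ so that their closures lie in $(-1,1)$, and put
$f=G\circ F$.

Let $Q$ and $V$ be counted regions of $F$ and $G$. By ($*$), the set
$Q\cap F^{-1}(V)$ is nonempty, open and convex, and $f$ is affine on it. Let $x$
be a point of its boundary. If $F(x)\in V$, then $x\in\partial Q$ and
$F=(G|_V)^{-1}\circ f$ near $x$, so $f$ is not locally affine at $x$. Otherwise
$F(x)$ is an endpoint of $V$, and hence a knot of $G$. The hyperplane section
$Q\cap\{F=F(x)\}$ is nonempty, has $x$ in its closure, and consists of points at
which $f$ is not locally affine. So $f$ is not locally affine at $x$ in this case
either.

The disjoint sets $Q\cap F^{-1}(V)$ are therefore linear regions of $f$. Their
number is the product of the two counts. Since $\alpha_1=1$, the stated bound
follows from \eqref{eq:BE}.

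\emph{Step 6: shared knots.}
Replace the template by $\gamma_{j,i}=\theta^L_{1/2}/(i+j)$, rescaled as before.
All edges leaving a node now have the same knots. Every square submatrix of the
Cauchy matrix $(1/(i+j))$ is invertible. Before rescaling, each integer point of
$(-L,L)^I$ is therefore a regular zero of $\Gamma_{I,J}$. Steps 2--5 apply with
$N(J)=(2L-1)^d$ and give the bound on $\Rsh$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
For a simple architecture, \eqref{eq:su} and Theorem~\ref{thm:lower} give
$\Rsh=(B+O(1/k))k^E$. Parts (a) and (b) now follow from
Theorems~\ref{thm:upper} and~\ref{thm:lower}.

For part~(c), repeat the proofs of these theorems on the domain $\R^2$, with
$F_0=\iota$ and with sets $I,J$ of size two. The leading terms depend on $F_0$
only through the initial value $M_0$ in the upper bound and the initial
multiplicity in the lower bound. Since $\iota$ is affine, $M_0\leq\binom d2$. Any
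two coordinates of $\iota(x)=(x_1+ix_2)_{i\in[d]}$ form an invertible map, so this
embedding has multiplicity $\binom d2$. Both leading terms are thus multiplied by
$\binom d2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:budget}}

\begin{proof}
The parameter counts give $k_{\mathrm{ind}}=\Lambda/(2N_{\mathrm e})+O(1)$ and
$k_{\mathrm{sh}}=\Lambda/(N_{\mathrm e}+N_{\mathrm s})+O(1)$. By
Corollary~\ref{cor:main}(a), the ratio is asymptotic to
$(5/2)^h(k_{\mathrm{ind}}/k_{\mathrm{sh}})^E$, which has the stated limit.
\end{proof}

\end{document}
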